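# Near-Optimal Observation Selection for Quadratic Models at Low Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider choosing $k$ of $n$ quadratic observations of an $m$-dimensional Gaussian parameter, under Gaussian noise, so as to minimize the true Bayes mean square error (MSE). Surrogate criteria based on the Van Trees bound can select a useless subset at every noise level. We give a randomized polynomial-time approximation scheme for the limit of vanishing noise. Suppose that the full set of observations identifies the quantity of interest and that $k\ge Cm\epsilon^{-3}\log^3(n/\eta)$. Then the MSE of the selected subset, outside a set of parameters of prior probability $\eta$, is asymptotically within a factor $1+\epsilon$ of the MSE of the best $k$-subset. No rank, incoherence or conditioning assumption is needed. The problem is NP-hard for budgets just below $2m$, and without the exceptional set it is hard even for large budgets. We also show that $2m$ greedily chosen observations nearly match the MSE of all $n$ at any noise level, provided their noise is lowered by a factor that is exponential in a polynomial of $m$ and $\log n$ and does not depend on the coefficients.

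## 1 Introduction

Sensor networks, imaging systems and experimenters can usually collect only a small part of the measurements available to them. They must decide in advance which ones to take, and the decision is judged by the error of the resulting estimate.

For linear Gaussian models this error has a closed form, and the problem is well understood. Convex relaxation and rounding approximate the optimal MSE within $1+\epsilon$ once the budget is a large enough multiple of the dimension (Nikolov et al., 2019; Allen-Zhu et al., 2021). For nonlinear models there is no such formula. One usually optimizes a surrogate, such as a prior average of the linearized error (Chaloner & Verdinelli, 1995). Doumbouya et al. (2026) certify certain surrogates against the true information gain, with a gap that depends on the nonlinearity of the model.

Quadratic models cover range-based localization and phase retrieval. Hashemi et al. (2019) computed their Van Trees bound and proved that its alphabetical criteria are submodular or weakly submodular. Their guarantees concern these criteria, but they expected the selected subsets to be near-optimal for the MSE itself at high signal-to-noise ratio (SNR). Section 2 shows that this can fail completely, because distant parameters may produce the same observations.

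In this paper we reach their goal with a different algorithm. Our main result, Theorem 2, is an approximation scheme for the true MSE in the low-noise limit. It applies to every identifiable quadratic model with a Gaussian prior, needs a nearly linear budget, and excludes an arbitrarily small set of parameters. Theorem 3 shows that the problem is computationally hard without a budget condition or without the excluded set. We know of no earlier efficient method that competes with the best subset in true MSE for general quadratic models.

The scheme has two stages. A greedy stage uses at most $2m$ observations to remove every ambiguity that can be removed. A rounding stage then optimizes the local error for almost all parameters at once.

The noiseless mechanism of the greedy stage comes from rigidity theory. Connelly (2005) showed that equivalent generic frameworks share their stresses. Garamvölgyi & Jordán (2022) used stresses to find sparse globally rigid subgraphs. Garamvölgyi (2023) developed the criterion behind our Theorem 1(a) and noted that it applies to other quadratic maps. We claim no novelty for that mechanism. Our contributions are its coefficient-free extension to noisy data, the rounding bound, the approximation scheme and the hardness results.

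## 2 Observation Selection and the Mean Square Error

Consider the model
$$y_i=f_i(\theta)+\sigma\nu_i,\qquad f_i(x)=\tfrac12x^\top X_ix+z_i^\top x,\qquad i\in[n],$$
where the $X_i$ are symmetric, $\theta\sim\mathcal N(0,I_m)$, and the $\nu_i$ are independent standard Gaussians. Any Gaussian prior and any fixed ratios between noise levels reduce to this form by a change of variables and rescaling.

We estimate $g(\theta)$, where the *target* $g$ is a nonconstant polynomial map whose Jacobian $G(x)$ can be evaluated efficiently. The basic case is the parameter itself.

Throughout, $C$ and $c$ denote positive absolute constants and $|\cdot|$ is the Euclidean norm. Running times count arithmetic operations and Gaussian samples. The hardness results refer to the usual bit model.

**Definition 1.** For $S\subseteq[n]$ and an open set $\Omega\subseteq\mathbb R^m$, let
$$M(S,\sigma;\Omega)=\inf_{\hat g}\ \mathbb E\big[\,|\hat g(y_S)-g(\theta)|^2\,\mathbf 1_\Omega(\theta)\big],$$
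where the infimum is over all estimators. The true MSE is $M(S,\sigma)=M(S,\sigma;\mathbb R^m)$. The set $S$ *identifies* $g$ if $M(S,0)=0$.

The selection problem is to minimize $M(S,\sigma)$ subject to $|S|\le k$. Hashemi et al. (2019) instead optimize scalarizations of the Van Trees information matrix
$$I+\sigma^{-2}\sum_{i\in S}(X_i^2+z_iz_i^\top).\tag{1}$$

**Example.** Let $k\ge m\ge2$ and $g(\theta)=\theta$. Offer $k$ copies of the range observation $\frac12|\theta|^2$ and $k$ copies of each coordinate of $\theta$. The matrix (1) is at most $(1+k/\sigma^2)I$, with equality only when all $k$ range observations are chosen. That subset is therefore A-, D-, E- and T-optimal. By symmetry its MSE is $m$ for every $\sigma$, while observing each coordinate once gives MSE at most $m\sigma^2$.

To describe the true low-noise behavior, put $v_i(x)=X_ix+z_i$, and let $J_S(x)$ be the Jacobian of $f_S=(f_i)_{i\in S}$. For weights $w\in\mathbb R_+^n$ define
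$$F_x(w)=\sum_iw_iv_i(x)v_i(x)^\top,\qquad a_x(w)=\sup_H\big\{2\,\mathrm{Tr}(G(x)H)-\mathrm{Tr}(H^\top F_x(w)H)\big\}.\tag{2}$$
Thus $a_x(w)=\mathrm{Tr}(GF^+G^\top)$ if the rows of $G$ lie in the range of $F$, and $a_x(w)=\infty$ otherwise. As a function of $w$ it is convex, nonincreasing and homogeneous of degree $-1$. We identify a subset with its indicator vector.

The next statement is classical in spirit. Its first part is a weighted Van Trees inequality, as in Gill & Levit (1995). All proofs are in the supplementary material.

**Proposition 1.**

(a) For every $S$ and every open $\Omega$,
$$\liminf_{\sigma\to0}\sigma^{-2}M(S,\sigma;\Omega)\ge\mathbb E[a_\theta(S)\mathbf 1_\Omega].$$

(b) If $S$ identifies $g$, then $a_x(S)$ is finite and continuous on an open set $U$ of probability one. For every open $\Omega$ with compact closure in $U$,
$$\lim_{\sigma\to0}\sigma^{-2}M(S,\sigma;\Omega)=\mathbb E[a_\theta(S)\mathbf 1_\Omega].$$

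A good subset must therefore identify the target, which is a global property. It must also make $a_\theta(S)$ small for most $\theta$. We treat these requirements in turn.

## 3 Greedy Observation Selection for Quadratic Models

A *greedy basis* of a list of vectors is built by repeatedly adding the vector farthest from the span of those already chosen, until the whole list is spanned. Algorithm 1 applies this rule twice.

> **Algorithm 1** Greedy selection of a sufficient subset
> 1. Draw $\xi\sim\mathcal N(0,I_m)$. Let $B$ index a greedy basis of $v_1(\xi),\dots,v_n(\xi)$.
> 2. For each $j$, write $v_j(\xi)=\sum_{i\in B}c_{ji}v_i(\xi)$ and set $A_j=X_j-\sum_{i\in B}c_{ji}X_i$.
> 3. Let $Q\subseteq[n]\times[m]$ index a greedy basis of the columns $A_je_l$.
> 4. Return $S_0=B\cup\{j:(j,l)\in Q\text{ for some }l\}$.

The matrix $A_j$ is the curvature left in observation $j$ after its gradient has been cancelled. It plays the role of a stress matrix.

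**Theorem 1.** Algorithm 1 returns at most $2m$ observations, and the following hold for every quadratic model and every target.

(a) With probability one, $f_{[n]}(\theta)$ is almost surely a function of $f_{S_0}(\theta)$. Hence $M(S_0,0)=M([n],0)$.

(b) Let $0<\eta<1/2$ and $\Lambda=(nm/\eta)^{Cm^3}$. For every $\sigma>0$,
$$\mathbb E_\xi\,M(S_0,\sigma/\Lambda)\le M([n],\sigma)+\eta\,\big(\mathbb E|g(\theta)-\mathbb Eg(\theta)|^4\big)^{1/2}.$$

The factor $\Lambda$ is large, but it amounts to polynomially many extra bits of precision, however badly the model is conditioned. Part (b) rests on a quantitative form of Connelly's theorem (Lemma 3).

## 4 Near-Optimal Observation Selection

We now minimize a convex relaxation of $\mathbb E\,a_\theta(S)$ and round the solution $w$. In a linear model one can round by sampling according to leverage scores (Spielman & Srivastava, 2011). Here the scores
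$$\ell_i(x)=w_i\,v_i(x)^\top F_x(w)^+v_i(x)\in[0,1]$$
depend on the unknown parameter. Taking the worst case over $x$ is too expensive: for the observations $\theta_a\theta_b$ with $a<b$, we have $\sum_i\sup_x\ell_i(x)=\binom m2$. The next result shows that the worst case over polynomially many typical parameters is nearly linear in $m$.

**Proposition 2.** For every quadratic model, every $w\ge0$, and $t\ge2$ independent prior samples $x_1,\dots,x_t$,
$$\mathbb E\sum_{i=1}^n\max_{s\le t}\ell_i(x_s)\le Cm\log^2(nt).$$

The reason is that a random subspace of polylogarithmic dimension meets any given event of inverse polynomial probability with constant probability. The gradients are affine in $x$, so on that subspace one linear model of small dimension controls all the scores.

> **Algorithm 2** Near-optimal selection, with $\delta=\epsilon/10$ and $N=\lceil1000/\eta\rceil$
> 1. Compute $S_0$ by Algorithm 1.
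> 2. Let $\tau$ be the maximum of $a_x([n])$ over $N$ prior samples, and let $\mathcal D=\{x:a_x([n])\le\tau\}$.
> 3. Use projected stochastic gradient descent to minimize $\varphi(w)=\mathbb E[a_\theta(w)\mathbf 1_{\mathcal D}]$, to additive accuracy $\delta\tau/(100N)$, over $W=\{w\in[\delta/n,1]^n:\sum_iw_i\le(1-\delta)k\}$.
> 4. For the resulting $w$, let $\hat\ell_i$ be the maximum of $\ell_i$ over $nN$ fresh prior samples.
> 5. Draw each $i$ independently with probability $\pi_i=\min\{1,w_i+\lambda\hat\ell_i\}$, where $\lambda=2\delta^{-2}\log(mN)$.
> 6. Let $S$ be the union of $S_0$ and the drawn indices. Return $S$ if $|S|\le k$, and $S_0$ otherwise.

**Theorem 2.** Suppose that $[n]$ identifies $g$. Let $0<\epsilon,\eta<1/2$ and
$$Cm\,\epsilon^{-3}\log^3(n/\eta)\le k\le n.$$
Algorithm 2 runs in time polynomial in the size of the model, $1/\epsilon$ and $1/\eta$, and returns a set $S$ with $|S|\le k$. With probability at least $3/4$, there is an open set $\Omega$ of prior probability at least $1-\eta$ such that
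$$\limsup_{\sigma\to0}\ \frac{M(S,\sigma;\Omega)}{\min_{|T|\le k}M(T,\sigma)}\le1+\epsilon.\tag{3}$$
On the same event, (3) also holds with $M(T,\sigma;\Omega')$ in place of $M(T,\sigma)$, for every open $\Omega'$ of prior probability at least $1-c\epsilon^2\eta/n$.

The last assertion lets the competing subsets discard rare parameters too. The guarantee therefore remains meaningful when their MSE is dominated by events of vanishing probability.

The next theorem shows that the problem is hard without the budget condition or without the excluded set.

**Theorem 3.**

(a) Fix $\gamma>0$. For $g(\theta)=\theta$ and $k\ge2m-m^\gamma$, it is NP-hard to distinguish between these two cases:

- some $T$ with $|T|\le k$ identifies $g$, so that $M(T,\sigma)\to0$ as $\sigma\to0$;
- $M(T,\sigma;\Omega)\ge c$ for all $|T|\le k$, all $\sigma\ge0$, and all $\Omega$ of probability at least $1-c$.

(b) Suppose that a randomized polynomial-time algorithm achieves (3) with $\Omega=\mathbb R^m$ and $\epsilon=1/2$, with probability at least $3/4$, whenever $k\ge m^2$ and $g$ is linear and identified by $[n]$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.

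Theorems 1(a) and 3(a) place the computational threshold for noiseless selection at $(2-o(1))m$. For fixed $\epsilon$, the budget in Theorem 2 is within logarithmic factors of this threshold.

## 5 Applications

### 5.1 Multi-target localization

Stack the unknown positions in $\theta$. Squared ranges to known sensors and squared distances between targets are both quadratic in $\theta$. Theorem 2 thus applies to one round of measurement selection whenever the available ranges determine the positions almost surely. In the plane, it suffices that each target is seen by three non-collinear sensors. The first stage removes reflections, and the second optimizes the accuracy.

### 5.2 Phase retrieval

A complex signal of length $d$ has $m=2d$ real coordinates, and each intensity $|a_i^*\theta|^2$ is a real quadratic form in them. We take $g(\theta)=\theta\theta^*$, which removes the global phase. Theorem 2 applies to every frame that determines almost every signal up to that phase. Some frames do not have this property, including one-dimensional Fourier magnitudes in general. For them, Theorem 1 still selects at most $4d$ intensities that almost surely determine all the others.

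## 6 Conclusion

For identifiable quadratic models with Gaussian priors and nearly linear budgets, observation selection admits an approximation scheme for the true low-noise MSE outside a small set of parameters. Two limitations remain. Theorem 2 is a limit for each fixed model, and we do not bound the noise level at which it takes effect. Our algorithms also only select the observations, and we do not claim that the associated estimators can be computed efficiently. It would be valuable to make the factor $\Lambda$ in Theorem 1 polynomial while keeping the selection efficient and the budget nearly linear.

## References

- Allen-Zhu, Z., Li, Y., Singh, A., and Wang, Y. (2021). Near-optimal discrete optimization for experimental design: a regret minimization approach. *Mathematical Programming*.
- Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.
- Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*.
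- Chaloner, K. and Verdinelli, I. (1995). Bayesian experimental design: a review. *Statistical Science*.
- Connelly, R. (2005). Generic global rigidity. *Discrete & Computational Geometry*.
- Doumbouya, M., Vidard, A., and Zahm, O. (2026). Certified Bayesian optimal experimental design: from expected information gain to signal-to-noise ratio. arXiv:2609.32282.
- Garamvölgyi, D. (2023). Stress-linked pairs of vertices and the generic stress matroid. arXiv:2308.16851.
- Garamvölgyi, D. and Jordán, T. (2022). Minimally globally rigid graphs. arXiv:2202.11617.
- Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*.
- Hashemi, A., Ghasemi, M., Vikalo, H., and Topcu, U. (2019). Submodular observation selection and information gathering for quadratic models. *ICML*.
- Klartag, B. and Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. *STOC*.
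- Motzkin, T. S. and Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*.
- Nemirovski, A., Juditsky, A., Lan, G., and Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*.
- Nikolov, A., Singh, M., and Tantipongpipat, U. (2019). Proportional volume sampling and approximation algorithms for A-optimal design. *SODA*.
- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Spielman, D. A. and Srivastava, N. (2011). Graph sparsification by effective resistances. *SIAM Journal on Computing*.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.
- Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen*.

# Supplementary Material

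## Proof of Proposition 1

**(a)** Let $H(x)$ be a smooth matrix field with compact support in $\Omega$, and let $p(x,y)$ be the joint density of $(\theta,y_S)$. For each column $H_b$ of $H$, put $s_b=-p^{-1}\mathrm{div}_x(pH_b)$. Then
$$s=-\sigma^{-1}H^\top J_S^\top\nu_S+\beta(\theta),$$
where $\beta$ is bounded and does not depend on $\sigma$. The vector $s$ vanishes outside $\Omega$.

Let $e=g(\theta)-\hat g(y_S)$ be the error of an estimator with finite risk on $\Omega$. Integration by parts in $x$ gives $\mathbb E\langle e,s\rangle=\mathbb E\,\mathrm{Tr}(GH)$. Since $|e|^2\mathbf 1_\Omega\ge2\sigma^2\langle e,s\rangle-\sigma^4|s|^2$, we obtain, with $F=F_\theta(S)$,
$$\sigma^{-2}M(S,\sigma;\Omega)\ge\mathbb E\big[2\,\mathrm{Tr}(GH)-\mathrm{Tr}(H^\top FH)\big]-\sigma^2\,\mathbb E|\beta|^2.$$

Take $H=\chi\,(F+tI)^{-1}G^\top$, where $t>0$ and $0\le\chi\le1$ is a smooth cutoff. The expression in brackets is then at least $\chi\,\mathrm{Tr}(G(F+tI)^{-1}G^\top)$. Let $\sigma\to0$. Then let $\chi\uparrow\mathbf 1_\Omega$ and $t\downarrow0$, and apply monotone convergence.

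**(b)** Let $r$ be the maximal rank of $J_S$. The image $V=f_S(\mathbb R^m)$ is a semialgebraic set of dimension $r$. It is a smooth $r$-dimensional submanifold outside a relatively closed semialgebraic subset $Z$ of smaller dimension (Bochnak et al., 1998, Chapter 9). Put
$$U=\{x:\mathrm{rank}\,J_S(x)=r,\ f_S(x)\notin Z\}.$$
This set is open. Its complement is semialgebraic with empty interior, and so is null. The map $f_S:U\to V\setminus Z$ is a submersion.

By hypothesis, $g=h\circ f_S$ almost everywhere for some measurable $h$. Suppose that $x,x'\in U$ have the same image $u$ and that $g(x)\ne g(x')$. Choose neighborhoods of $x$ and $x'$ whose images under $g$ are disjoint. By Fubini's theorem in submersion coordinates, for almost every $u'\in V$ near $u$, both neighborhoods contain a point at which $g=h(u')$. This is a contradiction. So $g$ is constant on the fibers of $f_S$ in $U$. Local sections show that $h$ can be taken smooth on $f_S(U)$, with $g=h\circ f_S$ everywhere on $U$.

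Compose $h$ with the nearest-point projection onto $f_S(U)$, which is smooth near the compact set $f_S(\overline\Omega)$. Let $\hat g$ be a smooth, compactly supported function that agrees with this composition near that set. For $x\in\Omega$, its derivative at $f_S(x)$ is $GJ_S^+$. We have $\|GJ_S^+\|_F^2=a_x(S)$, and this is continuous on $U$. Since $\hat g$ is Lipschitz, dominated convergence shows that its risk on $\Omega$, divided by $\sigma^2$, tends to $\mathbb E[a_\theta(S)\mathbf 1_\Omega]$. Part (a) gives the matching lower bound. ∎

## Proof of Theorem 1

We first show that the bases chosen at $\xi$ also work at the true parameter. Define $c_{ji}(\theta)$ and $A_j(\theta)$ as in Algorithm 1, using the same set $B$.

**Lemma 1.** Almost surely, $B$ indexes a basis of the vectors $v_j(\theta)$, and $Q$ indexes a basis of the columns of the matrices $A_j(\theta)$. For $0<\beta<1/2$, with probability at least $1-\beta$ over $(\xi,\theta)$, all expansion coefficients in these two bases are at most $\kappa=(nm/\beta)^{Cm^3}$ in absolute value.

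*Proof.* At $\xi$, all coefficients are at most $2^m$. Indeed, in Gram–Schmidt coordinates the greedy rule produces a triangular system in which each diagonal entry is at least as large as every other entry of its row, including the right side. Back substitution gives the bound.

For $B'\subseteq[n]$ with $|B'|\le m$, let $\Gamma_{B'}(x)$ be the Gram determinant of $(v_i(x))_{i\in B'}$. When this polynomial is nonzero, define $c_{ji}(x)$ relative to $B'$ by least squares. Then $\Gamma_{B'}A_j$ has polynomial entries of degree at most $2m$. For $|Q'|\le m$, let $\Gamma_{B',Q'}$ be the Gram determinant of the vectors $\Gamma_{B'}A_je_l$ with $(j,l)\in Q'$. This gives $K\le2(2nm)^{2m}$ polynomials, each of degree at most $D=4m^2$.

Almost surely, every nonzero polynomial in this family is nonzero at both $\xi$ and $\theta$. This proves the first claim. By Cramer's rule, each squared expansion coefficient is a ratio of two members of the family.

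The inequality of Carbery & Wright (2001) states that $\mathbb P(|P(\theta)|\le t\|P\|_{L^2})\le CDt^{1/D}$ for every nonzero polynomial $P$ of degree at most $D$. Combine it with Markov's inequality and a union bound. With probability at least $1-\beta$, every nonzero member of the family satisfies
$$\Big(\frac{\beta}{CDK}\Big)^{D}\le\frac{|P|}{\|P\|_{L^2}}\le\frac{CK}{\beta}$$
at both points. Each squared coefficient at $\theta$ is then at most $4^m(CDK/\beta)^{2D+2}$. ∎

The next lemma is a quantitative Sard theorem in the manner of Yomdin (1983). We prove it because we need its dependence on the dimension.

**Lemma 2.** Let $\Phi$ be a polynomial of degree at most 3 on $\mathbb R^r$. The set
$$E=\{s\in\mathbb R:\ |u|\le2,\ |\nabla\Phi(u)|\le2\text{ and }|\Phi(u)-s|\le2\text{ for some }u\}$$
has Lebesgue measure at most $72(r+1)3^r$.

*Proof.* The map
$$\Psi(u,e)=u+\nabla^2\Phi(u)\nabla\Phi(u)+e\nabla\Phi(u)$$
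from $\mathbb R^{r+1}$ to $\mathbb R^r$ has degree at most 3. By Sard's theorem it has a regular value $p$ with $|p|\le1$. Thus $\Psi^{-1}(p)$ is a smooth curve.

Given $s\in E$, minimize $|u-p|^2+|\nabla\Phi(u)|^2+(\Phi(u)-s)^2$ over $\mathbb R^r$. The minimum is attained and is at most 17. At a minimizer, put $e=\Phi(u)-s$. The first-order condition is $\Psi(u,e)=p$. Hence $s$ is a value of the function $\Phi(u)-e$ at a point of the curve. That point lies in $[-6,6]^{r+1}$, and the function has gradient of norm at most 6 there.

By Bézout's theorem, a hyperplane meets the curve transversally in at most $3^r$ points. Integrating over the hyperplanes orthogonal to each coordinate axis bounds the length of the curve inside the cube by $12(r+1)3^r$. The area formula completes the proof. ∎

**Lemma 3.** Let $f:\mathbb R^m\to\mathbb R^s$ be quadratic with Jacobian $J$, and let $R,\rho,L>0$. Call a point $x'$ with $|x'|\le R$ *bad* if there exist $x$ and $\omega\in\mathbb R^s$ such that
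$$|x|\le R,\qquad|f(x)-f(x')|\le\rho,\qquad\|J(x')^\top\omega\|_\infty>L\max\{\rho|\omega|,\ R|J(x)^\top\omega|\}.$$
The bad points have Gaussian measure at most $C^{m+s}/L$.

*Proof.* Fix a coordinate $l$ and a line $x'(t)=x_0+te_l$ with $x_0\perp e_l$. Consider the cubic polynomial
$$\Phi=Lt-\langle\omega,\ f(x'(t))-f(x)\rangle$$
in the variables $u=(t/R,\ x/R,\ \rho\omega)$.

Suppose that $x'(t)$ is bad and that the maximum norm is attained in coordinate $l$. Rescale $\omega$ so that $\langle\omega,\partial_lf(x'(t))\rangle=L$. Then $\rho|\omega|<1$ and $R|J(x)^\top\omega|<1$. The three blocks of $\nabla_u\Phi$ have norms $0$, at most $1$, and at most $1$. Also $|u|\le2$ and $|\Phi-Lt|\le1$. So $Lt$ belongs to the set $E$ of Lemma 2.

Such values of $t$ therefore have measure at most $C^{m+s}/L$. The one-dimensional Gaussian density is at most 1. Integrate over $x_0$ and sum over $l$. ∎

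We now prove the theorem. Given $\xi$, observe $S_0$ at noise level $\sigma'\ge0$, and draw $\theta'$ from the posterior. Both $\theta$ and $\theta'$ are standard Gaussian. Moreover,
$$f_{S_0}(\theta)-f_{S_0}(\theta')=\sigma'(\nu'-\nu),$$
where $\nu$ and $\nu'$ are standard Gaussian vectors of dimension at most $2m$.

Fix $0<\beta<1/2$. Set $R=\sqrt{2m/\beta}$ and $L=C^{3m}/\beta$, and take any $\rho>0$ with $\rho\ge2\sigma'R$. Outside an event of probability $5\beta$, all of the following hold:

- the norms of $\theta,\theta',\nu,\nu'$ are at most $R$;
- the conclusion of Lemma 1 holds;
- $\theta'$ is not bad for $f_{S_0}$.

Let $\Delta=\theta'-\theta$, $A_j=A_j(\theta)$ and $q_j=f_j-\sum_{i\in B}c_{ji}(\theta)f_i$. The function $q_j$ is quadratic with Hessian $A_j$, and $\nabla q_j(\theta)=0$. Therefore
$$\nabla q_j(\theta')=A_j\Delta,\qquad q_j(\theta')-q_j(\theta)=\tfrac12\Delta^\top A_j\Delta.\tag{4}$$

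If $j\in S_0$, then $q_j=\langle\omega,f_{S_0}\rangle$ with $|\omega|\le2m\kappa$ and $J_{S_0}(\theta)^\top\omega=0$. Since $\theta'$ is not bad, $\|A_j\Delta\|_\infty\le2m\kappa L\rho$. The matrices $A_j$ are symmetric, so this bounds $|\langle A_je_l,\Delta\rangle|$ for all $(j,l)\in Q$. Expanding the other columns in this basis gives
$$\|A_j\Delta\|_\infty\le2m^2\kappa^2L\rho\qquad\text{for all }j\in[n].$$
By (4) and the bound $\|\Delta\|_1\le2R\sqrt m$,
$$|f_j(\theta')-f_j(\theta)|\le m\kappa\rho+2m^{5/2}R\kappa^2L\rho.$$
Consequently,
$$\mathbb P\Big(|f_{[n]}(\theta')-f_{[n]}(\theta)|>(nm/\beta)^{Cm^3}\rho\Big)\le5\beta.\tag{5}$$

**(a)** Take $\sigma'=0$. Let $\rho\to0$ and then $\beta\to0$ in (5). This gives $f_{[n]}(\theta')=f_{[n]}(\theta)$ almost surely. So for almost every $\xi$, the conditional variance of $f_{[n]}(\theta)$ given $f_{S_0}(\theta)$ vanishes.

**(b)** Take $\beta=\eta^2/100$, $\sigma'=\sigma/\Lambda$ and $\rho=2\sigma'R$. For a large enough constant in $\Lambda$, the threshold in (5) is at most $\beta\sigma$.

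Using fresh noise $\tilde\nu$, form $\tilde y=f_{[n]}(\theta')+\sigma\tilde\nu$. This vector is generated from the selected observations alone. Two Gaussians with covariance $\sigma^2I$ whose means differ by at most $\beta\sigma$ have total variation distance at most $\beta$. We can therefore couple $\tilde y$ with the full observation $y$ of $\theta$, at noise level $\sigma$, so that $\mathbb P(\tilde y\ne y)\le6\beta$.

Assume without loss of generality that $\mathbb Eg=0$, and let $\hat g(y)=\mathbb E[g(\theta)\mid y]$. Since $\tilde y$ and $y$ have the same law, $\mathbb E|\hat g(\tilde y)-g(\theta)|^4\le16\,\mathbb E|g|^4$. By the Cauchy–Schwarz inequality,
$$\mathbb E|\hat g(\tilde y)-g(\theta)|^2\le M([n],\sigma)+4\sqrt{6\beta}\,(\mathbb E|g|^4)^{1/2}.$$
A randomized estimator cannot improve on the posterior mean, and $4\sqrt{6\beta}\le\eta$. ∎

## Proof of Proposition 2

The argument is related to the sampling of sets by random subspaces in Klartag & Regev (2011).

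Let $\alpha=1/(nt)$ and $p=\lceil\log^2(1/\alpha)\rceil$. Let $Z$ be an $m\times p$ standard Gaussian matrix with columns $Z_1,\dots,Z_p$, and put
$$u_i=(z_i,X_iZ_1,\dots,X_iZ_p)\in\mathbb R^{m(p+1)}.$$
Let $\bar\ell_i$ be the leverage scores of these vectors with weights $w$. Then $\sum_i\bar\ell_i\le m(p+1)$.

With the convention $0/0=0$, leverage scores have the variational form
$$\ell_i(x)=\max_h\frac{w_i\langle v_i(x),h\rangle^2}{\sum_jw_j\langle v_j(x),h\rangle^2}.$$
Since $\langle v_j(Zb),h\rangle=\langle u_j,(1,b)\otimes h\rangle$, it follows that
$$\ell_i(Zb)\le\bar\ell_i\qquad\text{for all }b\in\mathbb R^p.\tag{6}$$

Fix $i$, and choose $q_i\ge0$ with
$$\mathbb P(\ell_i(\theta)>q_i)\le\alpha\le\mathbb P(\ell_i(\theta)\ge q_i).$$
The set $\mathcal A=\{x:\ell_i(x)\ge q_i\}$ has measure $\mu\ge\alpha$. Let $Y$ be the fraction of vectors $b\in\{\pm p^{-1/2}\}^p$ for which $Zb\in\mathcal A$. Then $\mathbb EY=\mu$.

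The vectors $Zb$ and $Zb'$ are standard Gaussian with correlation $\varrho=\langle b,b'\rangle$. By Gaussian hypercontractivity (O'Donnell, 2014, Chapter 11), both lie in $\mathcal A$ with probability at most
$$\mu^{2/(1+|\varrho|)}\le\mu^2\alpha^{-2|\varrho|}.$$
For independent uniform $b$ and $b'$, we have $\mathbb Ee^{s|\varrho|}\le2e^{s^2/(2p)}$. Taking $s=2\log(1/\alpha)$ gives $\mathbb EY^2\le2e^2\mu^2$. Hence
$$\mathbb P(Y>0)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge\frac1{2e^2}.$$

When $Y>0$, (6) gives $\bar\ell_i\ge q_i$. Thus $q_i\le2e^2\,\mathbb E\bar\ell_i$. Finally, $\mathbb E\max_s\ell_i(x_s)\le q_i+t\alpha$. Summing over $i$ gives the bound $2e^2m(p+1)+1$. ∎

## Proof of Theorem 2

We use six events, each of which fails with probability at most $0.02$.

**The threshold.** By Proposition 1(b), $a_\theta([n])$ is almost surely finite. It is almost surely positive because $g$ is nonconstant.

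By exchangeability, the expected prior mass of $\mathcal D^c$ is at most $1/(N+1)$. Markov's inequality gives the first event:
$$\mathbb P(\theta\notin\mathcal D)\le50/N.$$
For one sample $x$, the chance that $\mathbb P_\theta\big(a_\theta([n])\ge a_x([n])\big)<u$ is at most $u$. A union bound over the $N$ samples gives the second event:
$$\mathbb P\big(a_\theta([n])\ge\tau\big)\ge1/(50N).$$

Set $\eta'=\delta^2/(100Nn)$, which is at least $c\epsilon^2\eta/n$. Take any $T$ with $|T|\le k$ and any open $\Omega'$ of probability at least $1-\eta'$. Write $V=\mathbb E[a_\theta(T)\mathbf 1_{\Omega'}]$. Since $a_\theta(T)\ge a_\theta([n])$,
$$V\ge\tau\Big(\frac1{50N}-\eta'\Big)\ge\frac{\tau}{100N}.\tag{7}$$

**The relaxation.** For $w\in W$ and $x\in\mathcal D$, we have $a_x(w)\le\tau n/\delta$. The partial derivatives are $\partial_ia_x=-|GF_x(w)^+v_i|^2$. Homogeneity gives $\sum_iw_i|\partial_ia_x|=a_x$. The stochastic gradients of $\varphi$ therefore have norm at most $\tau(n/\delta)^2$.

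After $t$ steps, averaged projected stochastic gradient descent has expected error at most the gradient bound times the diameter, divided by $\sqrt t$ (Nemirovski et al., 2009). The diameter of $W$ is at most $\sqrt n$. So polynomially many steps reach the accuracy in Step 3 with probability $0.98$. This is the third event.

The vector with entries $w_i'=\max\{(1-2\delta)\mathbf 1_T(i),\ \delta/n\}$ belongs to $W$. Splitting the expectation over $\Omega'$ and its complement gives
$$\varphi(w')\le\frac V{1-2\delta}+\frac{\eta'\tau n}{\delta}.$$
By (7), the last term and the optimization error are each at most $\delta V$. The computed vector $w$ thus satisfies
$$\varphi(w)\le\Big(\frac1{1-2\delta}+2\delta\Big)V.\tag{8}$$

**The rounding.** By exchangeability and a union bound, the probability that $\ell_i(\theta)>\hat\ell_i$ for some $i$ is at most $n/(nN+1)\le1/N$. Fix $\theta$ and the samples outside this event. Put $F=F_\theta(w)$ and work on its range. The matrices
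$$\mathbf 1\{i\text{ is drawn}\}\,\frac{w_i}{\pi_i}\,F^{-1/2}v_iv_i^\top F^{-1/2}$$
are independent and positive semidefinite, and their expected sum is the identity. Those with $\pi_i<1$ have norm at most $\ell_i(\theta)/\pi_i\le1/\lambda$. The others are deterministic, and can be split into pieces of norm at most $1/\lambda$.

For such a family, the matrix Chernoff inequality (Tropp, 2012) states that the least eigenvalue of the sum is below $1-\delta$ with probability at most $me^{-\delta^2\lambda/2}=1/N$. Since $w_i\le\pi_i$, the set
$$\mathcal E=\{x:F_x(S)\succeq(1-\delta)F_x(w)\}$$
has expected prior mass at least $1-2/N$. Markov's inequality gives the fourth event, $\mathbb P(\theta\notin\mathcal E)\le100/N$.

**The size.** Proposition 2 and $m\le n$ give
$$\mathbb E\,\lambda\sum_i\hat\ell_i\le C\delta^{-2}m\log^3(n/\eta).$$
The assumption on $k$ and Markov's inequality give the fifth event, $\lambda\sum_i\hat\ell_i\le\delta k/3$. The number of drawn indices then has mean at most $(1-2\delta/3)k$ and variance at most $k$. Chebyshev's inequality gives the sixth event, that this number is at most $(1-\delta/3)k$. Since $|S_0|\le2m\le\delta k/3$, we get $|S|\le k$.

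**The error.** All six events hold with probability at least $0.88$, and none of them depends on $T$ or $\Omega'$. By Theorem 1(a), the set $S\supseteq S_0$ identifies $g$. Let $U$ be the open set given by Proposition 1(b).

The set $\mathcal D\cap\mathcal E\cap U$ has probability at least $1-150/N>1-\eta$. It therefore contains a compact set $K$ of probability at least $1-\eta$. By (2),
$$\mathbb E[a_\theta(S)\mathbf 1_K]\le\frac{\varphi(w)}{1-\delta}.$$
Since $a_x(S)$ is continuous on $U$, the set $K$ has an open neighborhood $\Omega$, with compact closure in $U$, on which this expectation is larger by at most $\delta\tau/(100N)$. Proposition 1(b), (7) and (8) now give
$$\lim_{\sigma\to0}\sigma^{-2}M(S,\sigma;\Omega)\le\Big(\frac{(1-2\delta)^{-1}+2\delta}{1-\delta}+\delta\Big)V\le(1+\epsilon)V,$$
and the limit on the left is finite. Proposition 1(a) gives $\liminf_{\sigma\to0}\sigma^{-2}M(T,\sigma;\Omega')\ge V>0$. There are finitely many sets $T$, so the theorem follows. ∎

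## Proof of Theorem 3

**(a)** Take a Set Cover instance with $u$ elements and budget $t\le u$. Introduce parameters $x_e$ and $x'_e$ for each element $e$. Add padding parameters $b_1,\dots,b_p$, where $p=\lceil(2u)^{1/\gamma}\rceil$. Offer the observations
$$x_e^2,\qquad(x'_e)^2,\qquad\sum_{e\in A}(x_e+x'_e)\ \text{ for each set }A,\qquad b_j^2,\qquad b_j^2-2b_j.$$
Then $m=2u+p$. Set $k=2u+t+2p$, which is at least $2m-m^\gamma$.

Suppose that a cover of size at most $t$ exists. Select its linear observations and all the nonlinear ones. The padding parameters are then determined. Almost surely, distinct sign patterns of the known magnitudes give distinct sums, so all signs are determined as well. Thus this subset identifies $\theta$. Approximating the inverse map in $L^2$ by bounded continuous functions shows that its MSE tends to zero with $\sigma$.

Suppose that no such cover exists. Every $T$ with $|T|\le k$ then omits a nonlinear observation or leaves an element uncovered. Hence some block, either $b_j$ or $(x_e,x'_e)$, affects the data only through one of
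$$b_j^2,\qquad(b_j-1)^2,\qquad(x_e^2,\ x_e+x'_e),\qquad(x_e^2,\ (x'_e)^2),$$
up to exchanging $x_e$ and $x'_e$. Each of these four fixed maps is almost everywhere at least two-to-one.

Resample the block conditionally on the value of that map, and keep the other parameters. This gives a standard Gaussian $\theta'$ with $f_T(\theta')=f_T(\theta)$ and $\mathbb P(|\theta-\theta'|\ge c_1)\ge c_1$, for an absolute constant $c_1>0$. If $\Omega$ has probability at least $1-c_1/4$, then with probability at least $c_1/2$ both points lie in $\Omega$ and are at distance at least $c_1$. Giving both the same noise shows that $M(T,\sigma;\Omega)\ge c_1^3/8$.

**(b)** We reduce from deciding whether a graph on $u$ vertices has a clique of size $s$, where $3\le s\le u$ and $u$ is large.

*A hard moment.* Let
$$q(x)=2\sum_{\{a,b\}\text{ an edge}}x_a^2x_b^2.$$
By Motzkin & Straus (1965), its maximum on the unit sphere is $1-1/\omega$, where $\omega$ is the clique number. For a standard Gaussian $x\in\mathbb R^u$ and $p=u^4$, put
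$$\mu=\mathbb E\,q(x)^{2p},\qquad\mu_0=\Big(1-\frac1{s-1}\Big)^{2p}\,\mathbb E|x|^{8p}.$$
The number $\mu_0$ can be computed in polynomial time.

If $\omega<s$, then $\mu\le\mu_0$. Suppose that $\omega\ge s$. Since $q$ is 4-Lipschitz on the unit ball, $q\ge1-\frac1{s-1}+\frac1{2u^2}$ on a spherical cap of radius $1/(8u^2)$. That cap has measure at least $u^{-Cu}$. Therefore
$$\mu\ge u^{-Cu}\Big(1+\frac1{2u^2}\Big)^{2p}\mu_0\ge10^8\mu_0.$$

*The model.* Write $q^p$ as the sum, over source-to-sink paths in a directed acyclic graph, of the products of the arc labels. To do so, place $p$ blocks in series. Each block has one path of four arcs for every edge $\{a,b\}$, labeled $2x_a,x_a,x_b,x_b$. Let $\lambda_{ij}(x)$ be the label of the arc $i\to j$.

The parameters are $x$, one variable $b_j$ for each node, and one further variable $b_*$. The target is $g=(b_{\rm sink},b_*)$. There are $m$ types of observation:
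$$b_{\rm source},\qquad b_*/\alpha,\qquad Kx_a,\qquad K\Big(b_j-\sum_{i\to j}\lambda_{ij}(x)b_i\Big)\ \text{ for }j\ne\text{source}.$$
Set $k=20m^2$ and offer $k$ copies of each type. Let $\alpha$ be a power of two with $5000\mu_0\le\alpha^2\le20000\mu_0$.

The system is triangular and has a polynomial inverse, so it identifies $g$. Let $\mu_i$ be the mean squared norm of the derivative of $g$ with respect to the observation of type $i$. For a subset $T$ with $w_i$ copies of type $i$, we have $\mathbb E\,a_\theta(T)=\sum_i\mu_i/w_i$. Proposition 1(a) gives
$$\liminf_{\sigma\to0}\sigma^{-2}M(T,\sigma)\ge\sum_i\mu_i/w_i.$$
When all $w_i\ge1$, this value is attained by applying the polynomial inverse to the averaged observations.

The first two types have $\mu_i=\mu$ and $\mu_i=\alpha^2$. All the others have $\mu_i\le2^{\mathrm{poly}(u)}/K^2$. Choose $K$, of polynomial bit length, so that they sum to at most $\mu_0/k$.

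*Reading off the answer.* Let $\bar\mu=\max\{\mu,\alpha^2\}$, and call the corresponding type dominant. Then $\bar\mu$ is at least $5000$ times the other of the two values, and at least $5000\mu_0$. The first type is dominant exactly when the clique exists.

Assign $0.9k$ observations to the dominant type, $0.05k$ to the other of the first two types, and one to each remaining type. This gives $\sum_i\mu_i/w_i<1.2\bar\mu/k$. Any subset with at most $k/2$ observations of the dominant type has $\sum_i\mu_i/w_i\ge2\bar\mu/k$. A subset within a factor $3/2$ of the optimum must therefore spend more than half of its budget on the dominant type. Inspecting it decides the clique problem. ∎
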